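\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=25mm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\idef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\halmos}{\hfill$\Box$\medskip}

\begin{document}

\title{Correction Terms of All Orders for Ruin in\\ Renewal-Reward Processes with Light-Tailed Bivariate Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two insurance lines whose claims form a bivariate renewal-reward process, allowing dependence between the two claims and the length of a period. We assume that the vector of net gains in a period is spread out, has an exponential moment, and has a law that depends smoothly on a small safety loading $\eps$, positive for both lines.

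We expand the infinite-horizon ruin probability to all orders in $\eps$, both for ruin of either line and for simultaneous ruin. In contrast with a single line, the expansion need not be a power series. It has a term of order $\eps^{2\pi/\alpha}$, where the angle $\alpha$ is set by the asymptotic correlation of the rewards. When $2\pi/\alpha$ is not an integer we find this term up to one constant. We evaluate the constant in an example, and show that the laws of the separate lines and finitely many joint moments do not determine it.
\end{abstract}

\section{Introduction}

Renewal-reward processes are the standard description of the costs accumulated by a system that regenerates. Think of an insurer who covers both houses and crops against storms. Each storm brings a claim on both lines, and the two amounts are related to each other and to the time since the last storm. The insurer needs the moments of the accumulated claims, but above all needs to know whether the reserves will last. We take up this question for premiums that exceed the mean claim rates by a small margin.

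Let ${\mathbf Z}_n=[T_n,X_n,Y_n]$, $n\ge1$, be i.i.d., where $T_n\ge0$ is the length of a period and $[X_n,Y_n]$ is its reward, here a pair of claims. Let ${\mathbf R}(t)$ be the total reward of the periods completed by time $t$. With initial capital $u$ and premium rates ${\mathbf a}$, the reserve is $u+{\mathbf a}\,t-{\mathbf R}(t)$. From period to period it is a planar random walk with steps
\[
\eta_n\idef{\mathbf a}\,T_n-[X_n,Y_n]\,.
\]
The law $F_\eps$ of $\eta_n$ depends on a loading $\eps\ge0$ and has mean $\eps m+O(\eps^2)$. The solvency region is $\Omega\idef\{x:\delta(x)>0\}$, where either
\[
\delta(x)=\min\{x_1,x_2\}\quad\text{(ruin of either line)}\qquad\text{or}\qquad
\delta(x)=\max\{x_1,x_2\}\quad\text{(simultaneous ruin)}.
\]
Our object is the complement of the ruin probability,
\[
\Phi_\eps(u)\idef\Prob\big(u+\eta_1+\dots+\eta_n\in\Omega\text{ for all }n\ge0\big)\,.
\]
For non-negative claims this is the probability that the reserve never leaves $\Omega$. For the first choice of $\delta$ and unit premium rates, it also gives the joint law of the stationary waiting times in two queues with simultaneous arrivals.

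Exact solutions are known under special structure, such as exponential or skip-free steps \cite{FH,CB}, proportional claims \cite{APP}, or ordered claims \cite{BBR}. In general one has to approximate. Patch, Nazarathy and Taimre \cite{PNT} showed that, under regularity conditions, the covariance matrix of ${\mathbf R}(t)$ is $C\,t+D+o(1)$. They used $D$ to refine the normal approximation, and suggested that such refinements might serve in an asymptotic analysis of the risk model of \cite{BBR}. For one line that analysis is complete. Siegmund \cite{Sie} found the first corrections to the diffusion approximation. Blanchet and Glynn \cite{BG} found all of them for strongly non-lattice exponential families, and they form a power series in $\eps$.

The main contribution of this paper is the complete expansion for two lines. Let $\rho$ be the correlation coefficient of $C$. Put $\alpha=\arccos(-\rho)$ for ruin of either line, $\alpha=2\pi-\arccos(-\rho)$ for simultaneous ruin, and
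\[
p\idef\pi/\alpha\,.
\]
We assume spread out, light-tailed steps whose law is smooth in $\eps$, and positive loadings. We prove that $\Phi_\eps(x/\eps)$ then has an expansion to all orders in the powers $\eps^j$ and $\eps^{j+kp}$, for integers $j\ge0$ and $k\ge2$, possibly with logarithmic factors. If $2p$ is not an integer, it begins
\[
\Phi_\eps(x/\eps)=\sum_{0\le j<2p}\eps^j\,\varphi_j(x)+\kappa\,\eps^{2p}\,\Psi(x)+o(\eps^{2p})\,,
\]
with an explicit function $\Psi>0$. The last term comes from the corner of $\Omega$, and for every such $p$ there are models with $\kappa\ne0$. For simultaneous ruin we always have $1<2p<2$, so the corner term comes directly after the first correction.

We know of no earlier expansion to all orders in a wedge for step laws of this generality. Varopoulos \cite{Var} gave error bounds for walks in Lipschitz domains. Jiang and Kennedy \cite{JK} found a first correction for an isotropic walk in analytic domains, and \cite{DTW} treats conditioned walks on a half-line. The leading asymptotics of walks in cones, and the harmonic function $V$ below, are due to Denisov and Wachtel \cite{DW}. For special lattice walks in the quadrant, generating functions give exact harmonic functions \cite{Ras} and higher-order expansions of path counts, sometimes with logarithms \cite{Nes,ENR}. The exponent $2\pi/\alpha$ is familiar from the error of finite element methods near a re-entrant corner \cite{BR}. Our proof adapts the compound expansions of elliptic theory \cite{Kon,MNP} to random walks, and borrows from homogenization the idea of harmonic approximation at every scale \cite{AL}.

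Section~\ref{sec:main} states the results, and Section~\ref{sec:illus} works through two examples. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:outlook} lists open questions.

\section{Main Results}
\label{sec:main}

We assume the following throughout.
\begin{itemize}
\item[(A1)] There are $c>0$ and signed measures $F^{[0]}=F_0,F^{[1]},F^{[2]},\dots$, finite in the norm $\|G\|\idef\int e^{c|z|}\,|G|(\di z)$, such that $\|F_\eps-\sum_{j<N}\eps^jF^{[j]}\|=O(\eps^N)$ for every $N$.
\item[(A2)] $F_0$ has mean zero and is spread out, that is, some convolution power of $F_0$ has an absolutely continuous component on $\mathbb R^2$.
\item[(A3)] Both coordinates of $m\idef\int z\,F^{[1]}(\di z)$ are positive.
\end{itemize}
Let $\xi$ have law $F_0$ and covariance matrix $C$. With the mean period as the unit of time, this is the matrix $C$ of \cite{PNT}. Vectors are rows, and lengths and angles refer to the inner product $\langle x,y\rangle\idef x\,C^{-1}y^\top$. In the associated polar coordinates $(r,\theta)$ we have $\Omega=\{0<\theta<\alpha\}$, and the Laplacian is $\Delta\idef\sum C_{ik}\partial_i\partial_k$. Note that $p>1/2$.

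Any $F_0$ that satisfies (A2) and has an exponential moment gives such a family by tilting, $F_\eps(\di z)\propto e^{\eps\langle m,z\rangle}F_0(\di z)$. This is the setting of \cite{Sie,BG}. Condition (A1) also holds when ${\mathbf Z}_1$ is a fixed linear function of independent gamma variables whose means are smooth in $\eps$.

For a multi-index $\gamma$ put $\sigma_{j,\gamma}\idef\int z^\gamma F^{[j]}(\di z)/\gamma!$, and define
\[
\cL\idef\sum_{j+|\gamma|=2}\sigma_{j,\gamma}\,\partial^\gamma=\tfrac12\Delta+m_1\partial_1+m_2\partial_2\,,\qquad
Q\idef\sum_{j+|\gamma|=3}\sigma_{j,\gamma}\,\partial^\gamma\,.
\]
Let $\varrho_i$ be the limiting mean overshoot, below a distant level, of the walk with steps $\xi_i$. Let $\varphi(x)$ be the probability that the Brownian motion with generator $\cL$, started at $x$, never leaves $\Omega$. Dividing this motion by $1+t$ gives a time-changed Brownian bridge from $x$ to $m$. The heat kernel of a wedge (see \cite{Iye}) therefore yields
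\begin{equation}
\label{eq:phi}
\varphi(x)=4p\,e^{-\langle m,x\rangle}\sum_{k\ge1}I_{kp}(|m|\,r)\,\sin(kp\,\theta_m)\,\sin(kp\,\theta)\,.
\end{equation}
Here $\theta_m$ is the polar angle of $m$, and $I_\nu$ and $K_\nu$ denote the modified Bessel functions. At the vertex,
\[
\varphi(x)\sim a_*\,r^p\sin p\theta\,,\qquad a_*\idef4\,(|m|/2)^p\,\sin(p\,\theta_m)/\Gamma(p)>0\,.
\]
The exponents in our expansions come from the following two sets, where $j$ and $k$ are integers:
\[
\cI\idef\{j+kp:\ j\ge0,\ k\ge1\}\,,\qquad
\cO\idef\N\cup\{j+kp:\ j\ge0,\ k\ge2\}\,.
\]

\begin{theorem}
\label{thm:all}
Assume (A1)--(A3). There are functions $\varphi_\nu(x,\ell)$, $\nu\in\cO$, and $v_\mu(u,\ell)$, $\mu\in\cI$, all polynomial in $\ell$, with $\varphi_\nu$ smooth in $x$, such that for every $N$, as $\eps\downarrow0$,
\begin{align}
\label{eq:outer}
\Phi_\eps(x/\eps)&=\sum_{\nu\in\cO,\ \nu\le N}\eps^\nu\,\varphi_\nu(x,\log\eps)+o(\eps^N)\,,\\
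\label{eq:inner}
\Phi_\eps(u)&=\sum_{\mu\in\cI,\ \mu\le N}\eps^\mu\,v_\mu(u,\log\eps)+o(\eps^N)\,.
\end{align}
The first holds uniformly on compact subsets of $\Omega$, and the second uniformly on bounded subsets.
\end{theorem}

The next result identifies the principal coefficients.

\begin{theorem}
\label{thm:coef}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] For $\nu<2p$ the coefficient $\varphi_\nu$ does not depend on $\ell$. Moreover $\varphi_0=\varphi$, and $\cL\varphi_1=-Q\varphi$ in $\Omega$, with $\varphi_1=\varrho_i\,\partial_i\varphi$ on the boundary ray where $x_i=0$.
\item[(b)] There is a unique measurable $V$ on $\Omega$, bounded on bounded sets, such that
\[
V(u)=\E[V(u+\xi);\,u+\xi\in\Omega]\quad\text{and}\quad V=r^p\sin p\theta+o(r^p)\ \text{ as }r\to\infty\,.
\]
We have $v_p=a_*V$. Along each ray in $\Omega$, $V$ has a complete expansion in terms $r^\lambda(\log r)^l$ with $\lambda\in(p-\N)\cup(-\cI)$.
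\item[(c)] Suppose that $2p$ is not an integer. The term of $V$ with $\lambda=-p$ is $\kappa\,r^{-p}\sin p\theta$, where $\kappa=\kappa(F_0)$ depends only on $F_0$ and $\Omega$. Further, $\varphi_{2p}=\kappa\,\Psi$, where
\[
\Psi(x)\idef\frac{8\,(|m|/2)^{2p}}{\Gamma(p)^2}\;e^{-\langle m,x\rangle}\,K_p(|m|\,r)\,\sin(p\,\theta_m)\,\sin(p\,\theta)>0\,.
\]
\end{itemize}
\end{theorem}

The correction term $D$ of \cite{PNT} is a function of a few moments, and each $\varrho_i$ depends on one line only. The constant $\kappa$ cannot be recovered from such data.

\begin{theorem}
\label{thm:kappa}
Suppose that $2p$ is not an integer, and that $F_0$ dominates a positive multiple of Lebesgue measure on each compact set. For every $M\ge2$ there is a smooth, compactly supported function $\vartheta$, with both marginals zero and all moments of order at most $M$ zero, such that for all sufficiently small $s\ne0$ the measure $F_0+s\,\vartheta(z)\,\di z$ is a probability law and
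\[
\kappa\big(F_0+s\,\vartheta(z)\,\di z\big)\ne\kappa(F_0)\,.
\]
\end{theorem}

We add three remarks.

(i) Any $F_0$ meets the domination condition after mixing with a small amount of the normal law with covariance $C$. So if $2p$ is not an integer, the laws with $\kappa\neq0$ are dense, in total variation, among our laws with covariance $C$.

(ii) The condition also holds if ${\mathbf Z}_1$ has a continuous positive density on $(0,\infty)^3$. The perturbation is then realized by adding $s\,f(t)\,\vartheta({\mathbf a}\,t-[x,y])$ to this density, where $f$ is a continuous probability density with compact support far from zero. The laws of $[T_1,X_1]$ and $[T_1,Y_1]$, and the moments of ${\mathbf Z}_1$ up to order $M$, do not change.

(iii) For simultaneous ruin $2p$ is never an integer. Under (A1)--(A3) we thus always have the refined approximation
\[
\Phi_\eps(x/\eps)=\varphi(x)+\eps\,\varphi_1(x)+\kappa\,\eps^{2p}\,\Psi(x)+o(\eps^{2p})\,.
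\]
For uncorrelated lines the last exponent is $4/3$.

\section{Illustration}
\label{sec:illus}

The numerical example of \cite{PNT} has ${\mathbf Z}_1=[U_1+U_4,\,U_2+U_4,\,U_3+U_4]$, with independent exponential variables of means $1,1,1/2,1$. Take ${\mathbf a}=[1,\,3/4]$, and make claims rarer by raising the mean of $U_1$ to $1+\eps$. Then (A1)--(A3) hold with $m={\mathbf a}$ and $\rho=3/(2\sqrt7)$. The first exponents in \eqref{eq:outer} are, to three decimals, as follows.
\begin{center}
\begin{tabular}{lcl}
 & $p$ & elements of $\cO$\\ \hline
ruin of either line & $1.445$ & $0,\ 1,\ 2,\ 2.891,\ 3,\ 3.891,\ 4,\ 4.336,\dots$\\
simultaneous ruin & $0.764$ & $0,\ 1,\ 1.529,\ 2,\ 2.293,\ 2.529,\ 3,\ 3.058,\dots$
\end{tabular}
\end{center}

In our second example $\kappa$ can be computed. Fix $\beta>0$, $\beta\ne1$, and let $U$ be exponential with unit mean. Let $\xi$ equal $[\beta U,\beta U]$ with probability $1/(1+2\beta)$, and each of $[-U,0]$ and $[0,-U]$ with probability $\beta/(1+2\beta)$. This describes batches of exponential claims that arrive in a Poisson stream. Here $\rho=\beta/(1+\beta)$. For ruin of either line we have $2p\in(2,4)\setminus\{3\}$, and
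\begin{equation}
\label{eq:exact}
\kappa=\Big(\frac{(1+\beta)^2}{16\,\beta}\Big)^{p}\,\frac{\Gamma(p)}{\Gamma(-p)}>0\,.
\end{equation}

We derive this by the kernel method, as \cite{Ras} does for lattice walks. Put $W(u)=\E V(u+[\beta U,\beta U])$, so that $W-\beta(\partial_1+\partial_2)W=V$. Let $\widehat V(s,t)$ and $w(s)$ be the Laplace transforms of $V$ and $W(\cdot,0)$. The equation for $V$ and its symmetry give
\[
\Big(s+t-\big(1-\beta(s+t)\big)\Big(\frac{s}{1+s}+\frac{t}{1+t}\Big)\Big)\,\widehat V(s,t)=w(s)+w(t)\,,\qquad \mathrm{Re}\,s,\ \mathrm{Re}\,t>0\,.
\]
With $t=\bar s$, the first factor vanishes on the boundary of the region
\[
1/s=-1/2+\sqrt{(1+\beta)/2}\,\cosh\omega\,,\qquad|\mathrm{Im}\,\omega|<\alpha/2\,.
\]
Thus $\mathrm{Re}\,w=0$ on that boundary. The function $\cosh p\omega$ maps the region conformally onto the right half-plane. Within the region, $w$ is bounded as $s\to\infty$, because $\mathrm{Re}\,s$ stays away from zero. As $s\to0$ it is $o(|s|^{-2p})$, by Lemma~\ref{lem:corner} below. By reflection and Liouville's theorem, $w$ is a non-zero multiple of $\cosh p\omega$. Hence the coefficients of $s^{p}$ and $s^{-p}$ in $w$, as $s\downarrow0$, have ratio $((1+\beta)/8)^p$.

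On the other hand, by \eqref{eq:V} and the remark after Lemma~\ref{lem:corner}, the terms of degrees $p-1$ and $-p-1$ in $W(y,0)$ form a constant multiple of $r^{p-1}+\kappa\,r^{-p-1}$, where $r^2=y^2(1+\beta)/(2\beta)$. The same ratio is therefore $\kappa\,(2\beta/(1+\beta))^p\,\Gamma(-p)/\Gamma(p)$, which gives \eqref{eq:exact}.

\section{Proof of Main Results}
\label{sec:proofs}

The walk behaves differently near an edge of $\Omega$, far from the boundary, and near the vertex. Lemmas~\ref{lem:edge}, \ref{lem:bm} and \ref{lem:corner} solve a model problem for each case. We then combine them to build an approximate solution of the equation for $\Phi_\eps$.

It is convenient to translate the problem by $\one=[1,1]$. In this section the walk is killed at the first time $\tau$ that it leaves $\Omega'\idef\{\delta>1\}\subset\Omega$, and $\Phi_\eps$ and $V$ are translated accordingly. The gain is that $r$ is bounded away from zero on $\Omega'$. Functions on $\Omega'$ are measurable and are extended by zero. We write $S_n$ for the position of the walk, and put
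\[
A_\eps v(y)\idef v(y)-\int v(y+z)\,F_\eps(\di z)\,,\quad y\in\Omega'\,,\qquad A\idef A_0\,.
\]
The positive constants $c$ and $M$ may change from line to line.

A \emph{weight} is a function on $\Omega$ of the form $\varpi(x)=M(1+|x|)^Me^{-c\,\delta(x)}$. For each weight $\varpi$ there is a weight $\varpi'$ such that, for small $\eps$, the walk with steps $F_\eps$ satisfies
\begin{equation}
\label{eq:weight}
\mathbb E_y[\varpi(\eps S_n);\,\tau>n]\le\varpi'(\eps y)\,e^{-c\,n\eps^2}\,.
\end{equation}
Indeed, $\delta(y+z)\ge\delta(y)+\min_iz_i$. By (A3), $\int e^{-c\eps z_i}F_\eps(\di z)\le1-c'\eps^2$ for small $c$ and some $c'>0$. Each moment of $\eps(S_n-y)$ is bounded by a polynomial in $n\eps^2$. Now use the Cauchy--Schwarz inequality. The same bound holds for the Brownian motion with generator $\cL$, with time in place of $n\eps^2$.

Let $\Gamma_i$ be the open boundary ray of $\Omega$ on which $x_i=0$. Fix a smooth function $\chi_i(\theta)$, equal to one near $\Gamma_i$, such that $\delta(x)=x_i$ near its support. Let $\cH_\lambda$, the functions of \emph{degree} $\lambda$, be the span of the functions $r^\lambda(\log r)^lg(\theta)$ with $l\in\N$ and $g\in C^\infty[0,\alpha]$. We have
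\[
\Delta\big(r^\lambda(\log r)^lg\big)=r^{\lambda-2}\big((g''+\lambda^2g)(\log r)^l+2\lambda l\,g\,(\log r)^{l-1}+l(l-1)\,g\,(\log r)^{l-2}\big)\,.
\]
Solving downwards from the highest power of $\log r$, with one extra power if $\lambda^2$ is a Dirichlet eigenvalue, gives two standard facts.
\begin{itemize}
\item[(H1)] Given $H'\in\cH_{\lambda-2}$ and $H''\in\cH_\lambda$, some $H\in\cH_\lambda$ has $\Delta H=H'$ in $\Omega$ and $H=H''$ on both edges.
\item[(H2)] A non-zero harmonic $H\in\cH_\lambda$ that vanishes on both edges is a multiple of $h_k\idef r^{kp}\sin(|k|p\,\theta)$, with $\lambda=kp$ and $k\in\mathbb Z\setminus\{0\}$.
\end{itemize}

We use two classes of functions. An \emph{outer function} is a smooth function on $\overline\Omega\setminus\{0\}$ with two properties. It and each of its derivatives are bounded by weights on $r\ge1$. As $r\to0$ it has a termwise differentiable asymptotic expansion in functions of degrees increasing to $\infty$.

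A \emph{profile} is a measurable function $b$ on $(1,\infty)$ with $|b(s)|\le Me^{-cs}$. For $H\in\cH_\lambda$ we call $H(y)$ a \emph{bulk term} and $H(y)\,\chi_i(y)\,b(y_i)$ an \emph{edge term}, both of degree $\lambda$. An \emph{inner function} is a function on $\Omega'$ with an asymptotic expansion in such terms, of degrees decreasing to $-\infty$. This means that, for each $N$, it differs from every long enough partial sum by $O(r^{-N})$, uniformly on $\Omega'$. In both classes the expansion may be finite or empty.

An \emph{index set} is a set $E\subset\mathbb R$ with $E+1\subset E$ and with finitely many elements below any level.

\medskip
For the edges, put $B_iw(s)\idef w(s)-\E[w(s+\xi_i);\,s+\xi_i>1]$ for $s>1$. Let $\psi_i(s)$ be $s-1$ plus the mean overshoot below level $1$ of the walk with steps $\xi_i$ started at $s$. A first-step argument gives $B_i\psi_i=0$, and $\psi_i(s)=s-1+\varrho_i+o(1)$.

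\begin{lemma}
\label{lem:edge}
For each profile $q$ there are a constant $b^\infty$ and a profile $b$ with $B_i(b^\infty+b)=q$. If $B_iw=0$ and $w(s)=a\,s+O(1)$, then $w=a\,\psi_i$.
\end{lemma}
{\bf Proof.} Let $U_-$ and $U_+$ be the renewal measures of the strict descending and weak ascending ladder heights, both taken non-negative. Splitting a path at its first minimum shows that the potential of $q$ for the killed walk is
\[
w(s)=\int_{[0,s-1)}q_+(s-t)\,U_-(\di t)\,,\qquad q_+(s)\idef\int q(s+t)\,U_+(\di t)\,.
\]
Here $q_+$ is a profile, and $B_iw=q$. The descending ladder height has tail $\int\Prob(\xi_i<-s-t)\,U_+(\di t)=O(e^{-cs})$. It is also spread out, since an absolutely continuous component of the walk, followed by enough negative steps, gives such a component of $U_-$. For a spread out law with an exponential moment, the key renewal theorem holds with exponentially small error for bounded, exponentially decreasing functions \cite[Theorem~VII.2.10]{Asm}. This proves the first claim. For the second, $w-a\psi_i$ is bounded and harmonic for a walk that is killed almost surely, so it vanishes.
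\halmos

\begin{lemma}
\label{lem:bm}
(a) Let $E\supset\cI$ be an index set, and let $g$ and $h$ be outer functions with degrees in $E-2$ and $E$ respectively. Some outer function $u$ with degrees in $E$ has $-\cL u=g$ in $\Omega$ and $u=h$ on both edges.

(b) If an outer function $u$ has all degrees greater than $-p$, vanishes on both edges and satisfies $\cL u=0$, then $u=0$.
\end{lemma}
{\bf Proof.} (a) Subtracting $h$, we may take $h=0$. The drift term of $\cL$ lowers degrees by only one, so repeated use of (H1) gives a formal solution at the vertex with degrees in $E$. Sum it by cutting off successive terms outside rapidly shrinking discs. After subtracting the sum, we may assume that $g$ vanishes to infinite order at the vertex.

Let $u(x)$ be the expected integral of $g$ along the Brownian motion until it leaves $\Omega$. By \eqref{eq:weight}, $u$ is bounded by a weight. By local Schauder estimates it is a solution, smooth up to the edges, with derivatives bounded by weights on $r\ge1$. At the vertex we use Kondrat'ev's theorem \cite{Kon}: a bounded solution with zero boundary values, whose right side vanishes to infinite order, has a termwise differentiable expansion with degrees in $\cI$. (Here the expansion is that of a Bessel series like \eqref{eq:phi}.)

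(b) The lowest term of $u$, if there is one, is harmonic and vanishes on the edges. By (H2) its degree is at least $p$. Hence $u$ is continuous on $\overline\Omega$ and zero on the boundary. Optional stopping and \eqref{eq:weight} give $u=0$.
\halmos

\begin{lemma}
\label{lem:act}
Let $G$ be a signed measure with an exponential moment. If $v$ is inner, then so is $y\mapsto\int v(y+z)\,G(\di z)$. A term of degree $\lambda$ produces terms with degrees in $\lambda-\N$. Edge terms produce only edge terms, and the bulk terms produced by $H$ are $\sum_\gamma\partial^\gamma H\int z^\gamma G(\di z)/\gamma!$. In particular, for $H\in\cH_\lambda$,
\begin{equation}
\label{eq:lead}
AH=-\tfrac12\Delta H+\sum_{i=1}^2H\,\chi_i\,B_i1+\cdots\,,\qquad A(H\,\chi_i\,b)=H\,\chi_i\,B_ib+\cdots\,,
\end{equation}
where the omitted bulk terms have degrees in $\lambda-3-\N$ and the omitted edge terms have degrees in $\lambda-1-\N$.
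\end{lemma}
{\bf Proof.} Jumps with $|z|>c|y|$ contribute an amount exponentially small in $|y|$. So remainders $O(r^{-N})$ are preserved, and it suffices to treat one term. For small $c$, the part of $\Omega$ within distance $c|y|$ of $y$ is convex, and we may expand $H(y+z)$ there by Taylor's formula. Up to exponentially small errors, the coefficient of $\partial^\gamma H(y)/\gamma!$ is
\[
\int z^\gamma\,G(\di z)-\sum_i\chi_i(y)\int_{y_i+z_i\le1}z^\gamma\,G(\di z)
\qquad\text{or}\qquad
\chi_i(y)\int_{y_i+z_i>1}z^\gamma\,b(y_i+z_i)\,G(\di z)\,,
\]
for a bulk term and an edge term respectively. The integrals that depend on $y_i$ are profiles.
\halmos

We shall also use \emph{division}. If $H\in\cH_\lambda$ vanishes on $\Gamma_i$, then $H\,\chi_i\,b=(H/y_i)\,\chi_i\,(y_i\,b)$ is an edge term of degree $\lambda-1$. Here $H/y_i$ is cut off outside the support of $\chi_i$. Similarly, an outer function that vanishes on $\Gamma_i$ is, on the support of $\chi_i$, equal to $x_i$ times an outer function whose degrees are lower by one.

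The next lemma is the key estimate. It shows that a solution of the walk's equation can only grow or decay at the rates allowed for Brownian motion.

\begin{lemma}
\label{lem:improve}
If $v=O(r^\lambda)$ and $Av=O(r^{\lambda-3})$ on $\Omega'$, then there are constants $c_k$ such that
\[
v=\sum_{k\ne0:\ \lambda-1/20<kp\le\lambda}c_k\,h_k+O(r^{\lambda-1/20})\,.
\]
\end{lemma}
{\bf Proof.} We first approximate $v$ by a harmonic function at a large scale $R$. Put $\tilde v=R^{-\lambda}v$ and consider points with $R/8<r<8R$. In $n\le R^{1.95}$ steps, the walk with law $F_0$ moves further than $n^{1/2}R^{0.01}$ only with probability $O(\exp(-R^c))$. Such paths can be ignored, because $v$ grows at most polynomially. Thus
\[
\tilde v(y)=\mathbb E_y[\tilde v(S_n);\,\tau>n]+O(R^{-1})\,.
\]
If $\delta(y)\le2R^{7/8}$, take $n=\lfloor R^{1.95}\rfloor$. A centred walk on the line with finite variance, started at height $s$, stays positive for $n$ steps with probability $O((1+s)/\sqrt n)$. Hence $\tilde v(y)=O(R^{-1/10})$.

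If $\delta(y),\delta(y')\ge R^{7/8}$, take $n=\lfloor R^{1.7}\rfloor$, so that killing can be ignored. The laws of $S_n$ started from $y$ and $y'$ differ by $O((1+|y-y'|)/\sqrt n)$ in total variation. To see this, note that by (A2) some convolution power of $F_0$ dominates a multiple of the uniform law on a square. Outside an event of exponentially small probability, $S_n$ contains at least $cn$ such uniform summands. The coordinates of their sum are independent, with unimodal densities of height $O(n^{-1/2})$.

The two cases together give
\begin{equation}
\label{eq:holder}
\tilde v(y)-\tilde v(y')=O(R^{-1/10})\qquad\text{whenever }|y-y'|=O(R^{3/4})\,.
\end{equation}
Let $w(y)=\int\tilde v(y+R^{3/4}z)\,f(z)\,\di z$, where $f$ is a smooth probability density supported in $[1,2]^2$. The third derivatives of $w$ are $O(R^{-9/4})$. For $y\in\overline\Omega$ the points $y+R^{3/4}z$ lie in $\Omega'$, so $w(y)-\E w(y+\xi)=O(R^{-3})$. By Taylor's formula, $\Delta w=O(R^{-9/4})$ on the sector $\Omega\cap\{R/4<r<4R\}$. By \eqref{eq:holder}, $w-\tilde v=O(R^{-1/10})$ on the closed sector, and $\tilde v=0$ on its straight sides. Compare $w$ with the harmonic function that equals $w$ on the two arcs and zero on the straight sides. The maximum principle gives a harmonic function $H^R$ on the sector, zero on the straight sides, with
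\[
v=H^R+O(R^{\lambda-1/10})\,.
\]

We now join the scales. Put $\lambda'=\lambda-1/20$, and write $H^{2^n}=\sum_{k\ne0}c_{k,n}h_k$ by separation of variables. The difference $H^{2^{n+1}}-H^{2^n}=\sum d_{k,n}h_k$ is $O(2^{n(\lambda-1/10)})$ for $2^{n-1}<r<2^{n+2}$. Taking sine coefficients at both ends of this range gives
\[
|d_{k,n}|\le M\,2^{n(\lambda-1/10)}\,2^{-(n+2)kp}\ \ (k>0)\,,\qquad
|d_{k,n}|\le M\,2^{n(\lambda-1/10)}\,2^{-(n-1)kp}\ \ (k<0)\,.
\]
Consequently
\begin{equation}
\label{eq:split}
\sum_{kp>\lambda'}|d_{k,n}|\,r^{kp}\le M\,2^{-n/20}\,r^{\lambda'}\ \ (r\le2^{n+1})\,,\qquad
\sum_{kp\le\lambda'}|d_{k,n}|\,r^{kp}\le M\,2^{-n/20}\,r^{\lambda'}\ \ (r\ge2^n)\,.
\end{equation}
For $kp>\lambda'$ the limit $c_k=\lim_nc_{k,n}$ exists. It is zero for $kp>\lambda$, because $c_{k,n}=O(2^{n(\lambda-kp)})$. Fix a large $n_0$, and let $2^n\le r\le2^{n+1}$ with $n\ge n_0$. Write $c_{k,n}=c_k-\sum_{j\ge n}d_{k,j}$ when $kp>\lambda'$, and $c_{k,n}=c_{k,n_0}+\sum_{n_0\le j<n}d_{k,j}$ otherwise. Then \eqref{eq:split} gives $H^{2^n}=\sum_{\lambda'<kp\le\lambda}c_kh_k+O(r^{\lambda'})$, as required.
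\halmos

Let $\mathcal Gg(y)\idef\mathbb E_y\sum_{n<\tau}g(S_n)$ be the potential for the walk with law $F_0$. From any point with $r\le R$, where $R$ is large, the walk is in the negative quadrant after $\lceil R^2\rceil$ steps with probability at least $c$, by the central limit theorem. So $\tau<\infty$ almost surely, and the expected time spent in $\{r\le R\}$ before $\tau$ is $O(R^2)$ from any starting point. Summing over dyadic $R$,
\begin{equation}
\label{eq:green}
\sup_{\Omega'}\ \mathcal G(r^{-3})<\infty\,.
\end{equation}
The bound is uniform over centred laws with covariance $C$ and bounded third moments.

\begin{lemma}
\label{lem:corner}
(a) Let $E$ be an index set, and let $g$ be inner, with edge degrees in $-E$ and bulk degrees in $-2-E$. Then $Av=g$ has an inner solution with degrees in $-(E\cup\cI)$.

(b) For each $k\ne0$ there is an inner function $\hat h_k$ such that $\hat h_k-h_k$ has degrees in $kp-1-\N$ and $A\hat h_k=O(r^{-N})$ for all $N$. There are constants $\kappa_k$ and a solution of $AV=0$ with the asymptotic expansion
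\begin{equation}
\label{eq:V}
V\sim\hat h_1+\sum_{k\ge1}\kappa_k\,\hat h_{-k}\,.
\end{equation}
Every solution of $Av=0$ that is $O(r^\lambda)$ for some $\lambda<2p$ is a multiple of $V$.
\end{lemma}
{\bf Proof.} We first solve $Av=g$ up to a rapidly decreasing error. Let $\lambda=-\min E$. Let $H'$ be the bulk term of $g$ of degree $\lambda-2$, and let $H_j\,\chi_{i_j}\,q_j$ be its edge terms of degree $\lambda$. Solve $B_{i_j}(b_j^\infty+b_j)=q_j$ by Lemma~\ref{lem:edge}. By (H1), choose $H\in\cH_\lambda$ with $-\frac12\Delta H=H'$ and $H=\sum_jb_j^\infty H_j\chi_{i_j}$ on the edges. By \eqref{eq:lead} and division,
\[
g-A\Big(H+\sum_jH_j\,\chi_{i_j}\,b_j\Big)
\]
satisfies the hypothesis of (a) with the least element of $E$ removed. Repeat this, and sum the resulting terms after restricting the $n$-th to $\{r>R_n\}$, with $R_n$ increasing fast. We obtain an inner $v_0$, with degrees in $-E$, such that $g_0\idef g-Av_0$ is $O(r^{-N})$ for all $N$.

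By \eqref{eq:lead} and division, $g=-Ah_k$ satisfies the hypothesis with $E=1-kp+\N$. For this $g$ we put $\hat h_k=h_k+v_0$.

Return to a general $g$. By \eqref{eq:green}, $\mathcal Gg_0$ is bounded, and $A\mathcal Gg_0=g_0$. Apply Lemma~\ref{lem:improve} with $\lambda=0,-1/20,-2/20,\dots$, and subtract $c_k\hat h_k$ whenever a term $c_kh_k$ appears. This gives $\mathcal Gg_0\sim\sum_{k\ge1}c_{-k}\hat h_{-k}$. So $\mathcal Gg_0$ is inner with degrees in $-\cI$, and $v=v_0+\mathcal Gg_0$ proves (a). In the same way, $V=\hat h_1-\mathcal GA\hat h_1$ satisfies \eqref{eq:V}.

Finally, let $Av=0$ and $v=O(r^\lambda)$ with $\lambda<2p$. Repeated use of Lemma~\ref{lem:improve} shows that $v-c_1V$ is bounded for some $c_1$. It vanishes because $\tau<\infty$ almost surely.
\halmos

We remark, for use in Section~\ref{sec:illus}, that along a line $y_i=s$ the part of $\hat h_k$ of degree $kp-1$ is annihilated by $B_i$. By Lemma~\ref{lem:edge} it equals $\psi_i(s)$ times the value of $\partial_ih_k$ on $\Gamma_i$.

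\medskip
We now bring in $\eps$. A \emph{product} is a function on $\Omega'$ of the form
\begin{equation}
\label{eq:product}
\Pi(y)=\eps^a\,(\log\eps)^l\,f(\eps y)\,v(y)\,,
\end{equation}
with $a\in\mathbb R$, $l\in\N$, $f$ outer and $v$ inner. Its \emph{inner exponents} are the numbers $a+\lambda$, with $\lambda$ a degree of $f$. These are the powers of $\eps$ seen at fixed $y$. Its \emph{outer exponents} are the numbers $a-\lambda$, with $\lambda$ a degree of $v$. These are the powers seen when $|y|$ is of order $1/\eps$.

The product has \emph{type} $(\mu,\nu)$ if its inner exponents lie in $\cI\cap[\mu,\infty)$ and its outer exponents lie in $\cO\cap[\nu,\infty)$. It is a \emph{source} of that type if, in addition, the outer exponents of its bulk terms lie in $2+(\cO\cap[\nu,\infty))$.

Fix $N$, and call a function \emph{negligible} if it is bounded by $\eps^N\varpi(\eps y)$ for some weight $\varpi$ and all small $\eps$. A product of type $(\mu,\nu)$ with $\mu,\nu>N$ is negligible, since then $|f(x)|\le|x|^{N-a}\varpi(x)$ and $v=O(r^{a-N})$. In the same way, a product of any type is bounded by $\eps^{-1}\varpi(\eps y)$. Let $\zeta$ be a smooth function equal to one on $r\le1$ and zero on $r\ge2$, and put
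\[
P_{j,\gamma}v(y)\idef\int z^\gamma\,v(y+z)\,F^{[j]}(\di z)/\gamma!\,.
\]

\begin{lemma}
\label{lem:product}
Let $\Pi$ in \eqref{eq:product} have type $(\mu,\nu)$. For $L$ large enough, and up to a negligible error,
\begin{equation}
\label{eq:AP}
A_\eps\Pi=\eps^a(\log\eps)^l\Big(f(\eps y)\,Av-\sum_{\substack{j,|\gamma|<L\\ j+|\gamma|>0}}\eps^{j+|\gamma|}\,(\partial^\gamma f)(\eps y)\,P_{j,\gamma}v\Big)+\Pi'\,.
\end{equation}
The first term is a source of type $(\mu,\nu)$, and the term $(j,\gamma)$ is a source of type $(\mu+j,\nu)$. The remainder $\Pi'$ is a finite sum of sources of type $(\mu,\nu+1)$, and is zero if $f$ is constant near the vertex.
\end{lemma}
{\bf Proof.} The types of the displayed terms follow from Lemma~\ref{lem:act}. We only need to check that the outer exponents of their bulk terms rise by at least two. For the first term this is \eqref{eq:lead}, and for $j+|\gamma|\ge2$ it is clear. For $j+|\gamma|=1$ we have $\sigma_{j,\gamma}=0$, so $P_{j,\gamma}$ lowers bulk degrees by at least one.

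By (A1) we may replace $F_\eps$ by $\sum_{j<L}\eps^jF^{[j]}$. It remains to treat $\eps^{a+j}(\log\eps)^l\,\mathcal R_j[f(\eps\,\cdot)]$, where
\[
\mathcal R_j[g](y)\idef\int\Big(g(y+z)-\sum_{|\gamma|<L}\partial^\gamma g(y)\,z^\gamma/\gamma!\Big)\,v(y+z)\,F^{[j]}(\di z)\,.
\]
As in Lemma~\ref{lem:act}, we use Taylor's formula for $|z|\le c|y|$ and the exponential moment for other $z$. Note that $v=O(r^{a+1})$. Where $|\eps y|\ge1$ this bounds the expression by $\eps^{L-2}\varpi(\eps y)$. So we may multiply it by $\zeta(\eps y)$.

Write $f=f^\flat+\tilde f$, where $f^\flat$ is the finite sum of the terms of $f$ with inner exponent at most $N+1$. Then $\partial^\gamma\tilde f=O(r^{N+1-a-|\gamma|})$ near the vertex, and $\tilde f$ grows at most polynomially. Hence $\eps^a\mathcal R_j[\tilde f(\eps\,\cdot)]=O(\eps^{N+1}|y|^{N+2-L})$ for $|\eps y|\le2$, and its contribution is negligible.

A term of $f^\flat$ of degree $\lambda$ contributes finitely many functions
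\[
\eps^{a+j+\lambda}\,(\log\eps)^{l'}\,\zeta(\eps y)\,\mathcal R_j[H](y)\,,\qquad H\in\cH_\lambda\,.
\]
Continuing the Taylor expansion gives $\mathcal R_j[H]\sim\sum_{|\gamma|\ge L}\partial^\gamma H\,P_{j,\gamma}v$, so $\mathcal R_j[H]$ is inner. For $L\ge3$ these contributions are sources of type $(\mu,\nu+1)$. They vanish if $f^\flat$ is constant.
\halmos

\noindent{\bf Proof of Theorem~\ref{thm:all}.}
For $n\in\cI\cup\cO$ let $n^+$ be the next element of this set, so that $n^+\le n+\min\{1,p\}$. We use the relations
\[
\cO+\cI\subset\cI\,,\qquad\cI+\cI\subset\cO\,.
\]
We claim that every source of type $(n,n)$ equals $A_\eps$ applied to a finite sum of products of type $(n,n)$, up to finitely many sources of type $(n^+,n^+)$ and a negligible error. The proof has two steps.

\emph{From $(n,n)$ to $(n,n^+)$.} There is nothing to do unless $n\in\cO$. Put $E=(\cI\cap[n,\infty))-n$, an index set that contains $\cI$. Remove from $v$ its bulk term with outer exponent $n+2$ and its edge terms with outer exponent $n$. What is left is a source of type $(n,n^+)$. Expressing each removed factor $H(y)$ through $\eps y$ turns the removed part into a finite sum of functions
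\begin{equation}
\label{eq:src}
\eps^n(\log\eps)^l\,\big(\eps^2g(\eps y)+h(\eps y)\,\chi_i(y)\,q(y_i)\big)\,,
\end{equation}
where $g$ and $h$ are outer with degrees in $E-2$ and $E$, and $q$ is a profile. Solve $B_i(b^\infty+b)=q$ by Lemma~\ref{lem:edge}. Solve $-\cL u=g$, with $u=b^\infty\chi_i\,h$ on the edges, by Lemma~\ref{lem:bm}. The function
\[
\eps^n(\log\eps)^l\,\big(u(\eps y)+h(\eps y)\,\chi_i(y)\,b(y_i)\big)
\]
is a sum of two products of type $(n,n)$. By Lemmas~\ref{lem:act} and~\ref{lem:product}, its image under $A_\eps$ is
\[
\eps^n(\log\eps)^l\,\Big(-\eps^2(\cL u)(\eps y)+\sum_{k=1}^2u(\eps y)\,\chi_k\,B_k1+h(\eps y)\,\chi_i\,B_ib\Big)\,,
\]
up to sources of type $(n,n+1)$ and a negligible error. Now $u-b^\infty h$ vanishes on $\Gamma_i$, and $u$ vanishes on the other edge. By division, the last display differs from \eqref{eq:src} by sources of type $(n,n+1)$.

\emph{From $(n,n^+)$ to $(n^+,n^+)$.} There is nothing to do unless $n\in\cI$. Put $E=(\cO\cap[n^+,\infty))-n$, again an index set that contains $\cI$. Remove $\zeta H$ from $f$, where $H$ is the term of $f$ with inner exponent $n$. What is left is a source of type $(n^+,n^+)$. Expressing $H(\eps y)$ through $y$ turns the removed part into a finite sum of functions
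\[
\eps^n(\log\eps)^l\,\zeta(\eps y)\,g(y)\,,
\]
with $g$ as in Lemma~\ref{lem:corner}(a). Solve $Aw=g$ with degrees in $-E$, and apply \eqref{eq:AP} to the product $\eps^n(\log\eps)^l\zeta(\eps y)\,w(y)$, which has type $(n,n^+)$. The first term is the function we want. The terms with $\gamma\ne0$ have no inner exponents, those with $j\ge1$ have type $(n+1,n^+)$, and $\Pi'=0$. This proves the claim.

To start the construction, take a smooth $f_0$ with bounded derivatives, equal to zero on $\{\delta\le1\}$ and to one on $\{\delta\ge3\}$. Its derivatives are outer functions with empty expansions. By Taylor's formula, $A_\eps[f_0(\eps\,\cdot)]$ is a finite sum of sources of type $(0,0)$ plus a negligible error. Apply the claim for each $n\le N$ in turn. We obtain
\[
\tilde\Phi(y)=f_0(\eps y)+\text{a finite sum of products of type }(0,0)\,,
\]
such that $A_\eps\tilde\Phi$ is negligible. For every $n$,
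\[
\tilde\Phi(y)=\mathbb E_y[\tilde\Phi(S_n);\,\tau>n]+\sum_{k<n}\mathbb E_y[A_\eps\tilde\Phi(S_k);\,\tau>k]\,.
\]
Since $|\tilde\Phi-1|\le\eps^{-1}\varpi(\eps y)$, the first term tends to $\Phi_\eps(y)$ as $n\to\infty$, by \eqref{eq:weight}. Applying \eqref{eq:weight} to the sum gives
\[
|\Phi_\eps(y)-\tilde\Phi(y)|\le\eps^{N-2}\,\varpi(\eps y)\,,\qquad y\in\Omega'\,.
\]
Expanding the outer factors of $\tilde\Phi$ at $y=u+\one$ gives \eqref{eq:inner}. Expanding the inner factors at $y=x/\eps$, where edge terms are exponentially small, gives \eqref{eq:outer} for the translated problem. Undoing the translation replaces $x$ by $x+\eps\one$, and Taylor's formula preserves the form of \eqref{eq:outer}. Finally, $N$ is arbitrary, and the coefficients of an asymptotic expansion are unique.
\halmos

\noindent{\bf Proof of Theorem~\ref{thm:coef}.}
We stay with the translated problem and fix $N>2p+4$. By construction, $\varphi_0-f_0$ and the other $\varphi_\nu$ are polynomials in $\ell$ whose coefficients are outer functions with degrees in $\cI-\nu$. For $x\in\Gamma_i$ and $y=x/\eps+s\,e_i$, with $e_i$ the $i$-th coordinate vector, expanding the products gives
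\[
\tilde\Phi(y)\sim\sum_{\nu\in\cO}\eps^\nu\,w_\nu(x,s,\log\eps)\,,\qquad
w_\nu=\sum_{j\ge0}\frac{s^j}{j!}\,\partial_i^j\varphi_{\nu-j}(x,\ell)+O(e^{-cs})\,.
\]
Here coefficients with index outside $\cO$ are zero. The $w_\nu$ are smooth in $x$, and the remainders grow at most polynomially in $s$. We insert these expansions into $A_\eps\tilde\Phi=O(\eps^N)$ and compare coefficients, for $\nu\le2p$. In the interior,
\[
\cL\varphi_\nu=-\sum_{j+|\gamma|\ge3}\sigma_{j,\gamma}\,\partial^\gamma\varphi_{\nu+2-j-|\gamma|}\,.
\]
At the edge, $B_iw_\nu$ is a sum of linear operators applied to $w_{\nu-1},w_{\nu-2},\dots$. Both relations hold separately for each power of $\ell$. This has the following consequence.
\begin{itemize}
\item[$(*)$] Suppose that the coefficients of $\ell^l$ in $\varphi_{\nu-j}$ and $w_{\nu-j}$ vanish for all $j\ge1$. Then the coefficient of $\ell^l$ in $w_\nu$ vanishes, and the one in $\varphi_\nu$ solves $\cL u=0$ with zero values on the edges.
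\end{itemize}
Indeed, the coefficient in $w_\nu$ is bounded and annihilated by $B_i$, so it vanishes by Lemma~\ref{lem:edge}. Letting $s\to\infty$ gives the boundary values.

(a) For $\nu<2p$ the degrees in $\cI-\nu$ exceed $-p$. By induction on $\nu$, using $(*)$ and Lemma~\ref{lem:bm}(b), no positive power of $\ell$ occurs. For $\nu=0$, $(*)$ gives $w_0=0$, $\cL\varphi_0=0$ and zero boundary values. Since $\varphi_0-1$ is bounded by a weight, optional stopping gives $\varphi_0=\varphi$.

Next, $\cL\varphi_1=-Q\varphi$ and $B_iw_1=0$. By Lemma~\ref{lem:edge}, $w_1=\psi_i(s)\,\partial_i\varphi$, so $\varphi_1=(\varrho_i-1)\,\partial_i\varphi$ on $\Gamma_i$. Undoing the translation adds $\partial_1\varphi+\partial_2\varphi$ to $\varphi_1$. This function is annihilated by $\cL$ and equals $\partial_i\varphi$ on $\Gamma_i$.

(b) The existence, uniqueness and expansion of $V$ are in Lemma~\ref{lem:corner}(b). The coefficients of $v_p$ are inner functions with degrees at most $p$. Since $p$ is the least inner exponent, $Av_p=0$. Hence $v_p=a(\ell)\,V$ for a polynomial $a$.

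In a product, the bulk part with given inner and outer exponents is the same whichever factor is expanded first. For inner exponent $p$ and outer exponent $0$, this says that $\eps^p\,a(\log\eps)\,h_1(y)=a_*h_1(\eps y)$. So $a(\ell)=a_*$.

(c) As $2p$ is not an integer, $-p\notin p-\N$. By \eqref{eq:V}, the bulk term of $V$ of degree $-p$ is $\kappa\,h_{-1}$ with $\kappa=\kappa_1$. The bulk part of $\tilde\Phi$ with inner exponent $p$ and outer exponent $2p$ is therefore
\[
\eps^p\,a_*\kappa\,h_{-1}(y)=\eps^{2p}\,a_*\kappa\,h_{-1}(\eps y)\,.
\]
Thus $\varphi_{2p}$ is $a_*\kappa\,h_{-1}$ plus terms of degree greater than $-p$. No number $2p-j$ with $j\ge1$ lies in $\cO$, so $(*)$ applies to $\varphi_{2p}$ for every power of $\ell$.

By Bessel's equation, $\Psi$ also solves $\cL\Psi=0$ with zero boundary values. It decreases exponentially in $r$, because $-m\notin\overline\Omega$, so it is outer. Its leading term is $a_*h_{-1}$, because $K_p(t)\sim\frac12\Gamma(p)(t/2)^{-p}$ as $t\to0$. Lemma~\ref{lem:bm}(b) gives $\varphi_{2p}=\kappa\Psi$. Undoing the translation shifts degrees and exponents by integers, so it changes neither $\kappa$ nor $\varphi_{2p}$.
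\halmos

\noindent{\bf Proof of Theorem~\ref{thm:kappa}.}
We may take $M>2p+5$. We look for $\vartheta$ of the form $\partial_1^M\partial_2^Mf$, with $f$ smooth and compactly supported. Such a $\vartheta$ has the stated marginals and moments. For small $|s|$ the perturbed measure is a probability law with covariance $C$, and Lemmas~\ref{lem:improve} and~\ref{lem:corner} apply to it. We mark its objects with a subscript $s$. A star refers to the walk with reversed steps, whose operator $A_s^*$ is the adjoint of $A_s$.

Write $\Theta v(y)=\int v(y+z)\,\vartheta(z)\,\di z$ and $g=\Theta V$. Near a distant point $y$, each term of $V$ is smooth in the coordinate parallel to the nearer edge, and its $M$-th derivative in that coordinate is $O(r^{p-M})$. Integrating by parts,
\begin{equation}
\label{eq:g}
g=O(r^{p-M})\,.
\end{equation}
Since $A_sV=-s\,g$, the uniqueness in Lemma~\ref{lem:corner} gives $V_s=V+s\,\mathcal G_sg$. The same identity for the reversed walk, together with \eqref{eq:green}, gives $\sup|V_s^*-V^*|=O(s)$.

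By Lemma~\ref{lem:improve}, $v\idef\mathcal G_sg$ equals $c_s\,h_{-1}+O(r^{-p-c})$, so the perturbation changes $\kappa$ by $s\,c_s$. Suppose that $c_s=0$, and put $\zeta_R=\zeta(\cdot/R)$. Since $A_s^*V_s^*=0$,
\[
A_s^*(\zeta_RV_s^*)(y)=-\E\big[V_s^*(y-\xi)\,\big(\zeta_R(y-\xi)-\zeta_R(y)\big)\big]\,,
\]
where $\xi$ now has the perturbed law. This is exponentially small in $R+r$ unless $R/2<r<4R$. In that range $V_s^*(y-\xi)=h_1(y)+O\big((1+|\xi|)\,R^{p-1}(\log R)^l\big)$ for $|\xi|\le cR$ and some $l$. As $\E\xi=0$, the expression is $O(R^{p-2}(\log R)^l)$ there. Therefore
\[
\int V_s^*\,g=\lim_{R\to\infty}\int\zeta_RV_s^*\,A_sv=\lim_{R\to\infty}\int v\,A_s^*(\zeta_RV_s^*)=0\,.
\]
But $\int V_s^*g\to\int V^*g$ as $s\to0$. So it suffices to find $\vartheta$ with $\int V^*\,\Theta V\ne0$.

Replace $\vartheta(z)$ by $R^{-2}\vartheta(z/R)$, which has the same form. Both $R^{-p}V(R\,\cdot)$ and $R^{-p}V^*(R\,\cdot)$ converge locally uniformly to $h_1$, extended by zero outside $\Omega$. The argument for \eqref{eq:g} bounds $\Theta[R^{-p}V(R\,\cdot)]$ by a constant times $(1+r)^{p-M}$, uniformly in $R\ge1$. By dominated convergence, $R^{-2p-2}$ times the new integral tends to
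\[
J\idef\int h_1\,\Theta h_1\,.
\]
It remains to make $J\ne0$. Take $f=\Delta^2f_1$, where $f_1\ge0$ is smooth, not zero, and compactly supported in $\{z_1<0<z_2\}$. The distribution $\Delta h_1$ is a measure $\omega$ on the two edges, with density a positive multiple of $r^{p-1}$ on each. Integration by parts, justified by the same decay as in \eqref{eq:g}, gives
\[
J=\iint(\partial_1^M\partial_2^Mf_1)(x'-x)\,\omega(\di x')\,\omega(\di x)\,.
\]
If $x$ and $x'$ lie on the same edge, then $x'-x$ lies on a coordinate axis and contributes nothing. For exactly one ordering of the two different edges, $x'-x$ runs over $\{z_1<0<z_2\}$. Hence, for some $c>0$,
\[
J=c\int(\partial_1^M\partial_2^Mf_1)(z)\,|z_1z_2|^{p-1}\,\di z
=\pm\,c\,\prod_{j=1}^M(p-j)^2\int f_1(z)\,|z_1z_2|^{p-1-M}\,\di z\,.
\]
This is not zero, because $p$ is not an integer.
\halmos

\section{Outlook}
\label{sec:outlook}

Theorem~\ref{thm:all} lists the exponents that can occur. Among the non-integer exponents in \eqref{eq:outer}, we have shown only that the first one, $2p$, does occur. We make no claim that the series converge. It would be useful to have a formula for $\kappa$, comparable with the ladder height formula for $\varrho_i$, beyond solvable cases such as \eqref{eq:exact}.

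Assumption (A1) need not hold when the loading merely shifts a law without a smooth density, and that case is not covered here. Nor are three or more lines. There the solvency region has edges of several dimensions, and we expect further exponents, determined by the Dirichlet eigenvalues of its spherical cross-section.

\end{document}
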